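# Lipschitz Proximal Iterates, Strong Regularity, and Bounded Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the generalized proximal point method for the inclusion $y\in T(x)$, where $T$ acts from a Banach space $X$ to a Banach space $Y$ and has locally closed graph. Suppose that the convergent sequence produced by the method is locally unique and depends Lipschitz continuously on $y$ and on the starting point. It is known that $T$ is then strongly regular, provided that the dependence on the starting point is contractive. We show that, for a fixed proximal term, the need for this proviso depends on the geometry of $X$. It can be dropped if $X$ contains no bounded tree, and in particular if $X$ has the Radon–Nikodým property. It cannot be dropped if $X$ contains a bounded tree and is isomorphic to its own $\ell_p$-sum or $c_0$-sum, as is the case for $c_0$, $C[0,1]$, $L_1$ and $L_\infty$. In each such space we construct a problem and a fixed nonlinear proximal term for which the method is uniquely defined, is globally Lipschitz in the data, and terminates in a bounded number of steps, although every solution set is a curve.

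**Key words:** Proximal point algorithm, strong regularity, Lipschitz stability, Radon–Nikodým property, bounded trees.

**AMS Subject Classification:** 49J53, 49K40, 46B22, 90C48.

## 1 Introduction

The proximal point method of Martinet [11] and Rockafellar [14] solves an inclusion $y\in T(x)$ through the iteration

$$y\in\lambda_n(x_{n+1}-x_n)+T(x_{n+1}),\qquad \lambda_n>0. \tag{1.1}$$

Its original theory rests on monotonicity. Aragón Artacho, Dontchev and Geoffroy [2] replaced monotonicity by metric regularity. They also allowed $T$ to act between different Banach spaces $X$ and $Y$, by passing to

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\dots, \tag{1.2}$$

where the *proximal terms* $g_n:X\to Y$ are Lipschitz continuous near $0$ and vanish at $0$.

One can also go in the opposite direction and deduce properties of the problem from those of the algorithm. This was done for Newton's method in [1, 9], and for (1.2) by Aragón Artacho and Gaydu [3]. Let $0\in T(\bar x)$, and let $\Gamma(u,y)$ be the set of convergent sequences satisfying (1.2) with $x_0=u$. By [3, Theorem 3.3(ii)], the Aubin property of $\Gamma$ implies the metric regularity of $T$. The corresponding result for strong regularity, [3, Theorem 3.4(ii)], has an additional hypothesis. It requires $\Gamma$ to have a Lipschitz single-valued localization whose Lipschitz modulus with respect to the starting point satisfies

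$$\widehat{\operatorname{lip}}_u\,\Gamma<1. \tag{1.3}$$

Each solution generates a constant sequence, so (1.3) excludes two nearby solutions. Without (1.3), it is conceivable that the method simply selects one of many solutions according to where it starts. This leads to the question studied here: *if the proximal sequence is locally unique and Lipschitz in the data, must the solution be locally unique?*

When the terms $g_n$ vary freely, a linear example in Hilbert space gives a negative answer (Example 3.5). For a fixed term $g_n=g$, the answer depends on whether $X$ contains a bounded tree (Definition 2.3).

- If $X$ contains no bounded tree, the answer is positive for every $Y$, every $g$, and every $T$ with locally closed graph (Theorem 3.3). This covers all reflexive spaces and all separable dual spaces. The conclusion also holds for (1.1) with bounded $\lambda_n$, if the resolvents are locally single-valued and Lipschitz.
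- If $X$ is the $\ell_p$-sum or $c_0$-sum of copies of a space containing a bounded tree, the answer is negative, even for a single-valued Lipschitz $T$ and a method that terminates in a bounded number of steps (Theorem 4.3). The term $g$ in this construction is nonlinear.

Thus, among the spaces isomorphic to their own $\ell_p$-sum or $c_0$-sum, condition (1.3) is superfluous for fixed proximal terms exactly when there is no bounded tree.

The reason is the following. If solutions are not unique, then the solution set contains curves. Along a nearly straight piece of such a curve, a constant perturbation of $y$ pushes the iterates in the same direction for many steps, which is incompatible with a Lipschitz bound independent of $n$. A bounded tree provides a Lipschitz curve with no nearly straight piece. We show that a proximal term can use the resulting changes of direction to stop the iteration.

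Familiar results that upgrade metric regularity to strong regularity rely on the structure of $T$, such as polyhedrality [7] or a second-order condition on a definable subdifferential [12]. Here no structure of $T$ is assumed. We borrow two ideas from nonlinear Banach space theory. One is the relation between martingales and affine approximation of Lipschitz curves, from Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4]. The other is the construction by Lin and Sternfeld [10] of Lipschitz mappings without approximate fixed points.

Section 2 fixes the terminology. Section 3 contains the positive result, and Section 4 contains the construction and the characterization.

## 2 Background material

All Banach spaces are real, and finite products carry the sum norm. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, $I$ for the identity, and $a_+=\max\{a,0\}$. For $1\le p\le\infty$, $\ell_p(E)$ is the $\ell_p$-sum of countably many copies of $E$. We also allow $p=0$, with the convention that $\ell_0=c_0$ and $\ell_0(E)=c_0(E)$.

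The mapping $T:X\rightrightarrows Y$ is always assumed to satisfy $0\in T(\bar x)$ and to have a graph that is locally closed around $(\bar x,0)$. The values of $\Gamma$ are subsets of the space of convergent sequences $(x_1,x_2,\dots)$ in $X$, with the supremum norm. The constant sequence $\bar\xi=(\bar x,\bar x,\dots)$ belongs to $\Gamma(\bar x,0)$.

A set-valued mapping $F$ has a *Lipschitz single-valued localization* around a point $(\bar v,\bar w)$ of its graph if, for some neighborhood $W$ of $\bar w$, the mapping $v\mapsto F(v)\cap W$ is single-valued and Lipschitz continuous near $\bar v$. The following notion goes back to Robinson [13]; see also [8, Section 3G].

**Definition 2.1.** *The mapping $T$ is strongly regular around $(\bar x,0)$ if $T^{-1}$ has a Lipschitz single-valued localization around $(0,\bar x)$.*

For variable proximal terms we need a condition on the individual subproblems.

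**Definition 2.2.** *The $n$th step of (1.2) is stable if there is a constant $K$ such that*

$$\|v-v'\|\le K(\|u-u'\|+\|y-y'\|) \tag{2.1}$$

*whenever $u,u',v,v'$ are close enough to $\bar x$, the points $y,y'$ are close enough to $0$, and*

$$y\in g_n(v-u)+T(v),\qquad y'\in g_n(v'-u')+T(v').$$

The constant and the neighborhoods may depend on $n$. For (1.1), the $n$th step is stable if the resolvent $(I+\lambda_n^{-1}T)^{-1}$ has a Lipschitz single-valued localization around $(\bar x,\bar x)$.

For a dyadic interval $J$, let $|J|$ be its length and $J^-$, $J^+$ its two halves.

**Definition 2.3.** *A dyadic martingale in $X$ is a family $(v_J)$, indexed by the dyadic subintervals of $[0,1]$, such that $v_J=(v_{J^-}+v_{J^+})/2$ for all $J$. It is a bounded tree if it is bounded and there is $\delta>0$ such that $\|v_{J^\pm}-v_J\|\ge\delta$ for all $J$.*

Spaces with the Radon–Nikodým property, including reflexive spaces and separable duals, contain no bounded tree; see [5, Chapter 5]. Bourgain and Rosenthal [6] found a space that has neither this property nor a bounded tree. The functions $\mathbf 1_J/|J|$ form a bounded tree in $L_1[0,1]$. The vectors $(\pm1,\dots,\pm1,0,0,\dots)$ form one in $c_0$, and hence there are bounded trees in $C[0,1]$ and $L_\infty[0,1]$.

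## 3 Proximal iterates in spaces without trees

We begin with two lemmas that produce nearly straight pieces in a solution set.

**Lemma 3.1.** *Let $(v_J)$ be a bounded dyadic martingale in a space $X$ containing no bounded tree. For every $\varepsilon>0$ and every integer $k\ge1$ there is $J$ such that $\|v_{J'}-v_J\|\le\varepsilon$ for all dyadic $J'\subset J$ with $|J'|=2^{-k}|J|$.*

*Proof.* Suppose that this fails for some $\varepsilon$ and $k$. Let $A_0$ be the set of all $v_J$, and let $A_j$ be the set of averages of $2^j$ points of $A_0$, repetitions being allowed. Put $n=2^k$ and $\delta=\varepsilon/n$.

Each $v\in A_0$ is the average of points $v_1,\dots,v_n\in A_0$, one of which is at distance greater than $\varepsilon$ from $v$. Some average of $n/2$ of these points is at distance greater than $\delta$ from $v$. Indeed, otherwise, comparing two such averages that differ in one index would give $\|v_i-v_j\|\le n\delta=\varepsilon$ for all $i,j$, and hence $\|v_i-v\|\le\varepsilon$ for all $i$. Thus there is $e$ with $\|e\|>\delta$ and $v\pm e\in A_{k-1}$. Also, for $j\ge1$, each point of $A_j$ is the midpoint of two points of $A_{j-1}$.

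Consider the bounded set $A=A_0+\dots+A_{k-1}$ and a point $a=a_0+\dots+a_{k-1}$ with $a_j\in A_j$. Choose $e_0$ with $\|e_0\|>\delta$ and $a_0\pm e_0\in A_{k-1}$. For $j\ge1$, choose $e_j$ with $a_j\pm e_j\in A_{j-1}$. One of the two vectors $e_0\pm\sum_{j\ge1}e_j$ has norm greater than $\delta$; call it $e$. Then

$$a\pm e\in A_{k-1}+A_0+\dots+A_{k-2}=A.$$

Repeating this splitting yields a bounded tree in $A$, a contradiction. $\square$

**Lemma 3.2.** *Let $X$ contain no bounded tree, and let $S\subset X$, $L\ge1$ and $\rho>0$. Put $S'=S\cap\mathbb B_{5L\rho}(\bar x)$. Assume that:*

(i) *any $x,x'\in S'$ can be joined in $S$ by a curve of length at most $L\|x-x'\|$;*

(ii) *the set $S\cap\mathbb B_\rho(\bar x)$ has more than one point.*

*Then for every $\varepsilon>0$ there are distinct $u,u'\in S'$ such that each point of the segment $[u,u']$ lies within $\varepsilon\|u-u'\|$ of a point of $S'$.*

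*Proof.* Let $d_S(x,x')$ be the infimum of the lengths of curves joining $x$ to $x'$ in $S$. Pick distinct points $c(0),c(1)\in S\cap\mathbb B_\rho(\bar x)$, and put $d_0=d_S(c(0),c(1))$, so that $0<d_0\le2L\rho$.

We extend $c$ recursively to the dyadic rationals of $[0,1]$. Let $\varepsilon_j=2^{-j-2}$. Given a dyadic interval $[s,t]$ of length $2^{-j}$, join $c(s)$ to $c(t)$ in $S$ by a curve of length at most $(1+\varepsilon_j)d_S(c(s),c(t))$. Let $c((s+t)/2)$ be the midpoint of this curve with respect to arc length. By the triangle inequality, its $d_S$-distance to either endpoint is between $(1-\varepsilon_j)/2$ and $(1+\varepsilon_j)/2$ times $d_S(c(s),c(t))$. Consequently,

$$\tfrac12d_0|J|\le d_S(c(s),c(t))\le2d_0|J|\quad\text{for every dyadic }J=[s,t].$$

All values of $c$ are therefore within $2d_0$ of $c(0)$, and so they lie in $S'$. By (i), the dyadic martingale $v_J=(c(t)-c(s))/|J|$ satisfies

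$$d_0/(2L)\le\|v_J\|\le2d_0.$$

Apply Lemma 3.1 with tolerance $\varepsilon d_0/(4L)$ and with $2^{-k}\le\varepsilon/2$. For the resulting interval $J=[s,t]$, put $u=c(s)$ and $u'=c(t)$. Summing increments gives

$$\|c(s+i2^{-k}|J|)-u-i2^{-k}(u'-u)\|\le\tfrac\varepsilon2\|u'-u\|\quad\text{for }0\le i\le2^k,$$

which proves the assertion. $\square$

We can now remove condition (1.3).

**Theorem 3.3.** *Let $X$ contain no bounded tree, and let $T:X\rightrightarrows Y$ have locally closed graph around $(\bar x,0)\in\operatorname{gph}T$. Let $g:X\to Y$ be Lipschitz continuous near $0$, with $g(0)=0$. Assume one of the following:*

(i) *$g_n=g$ for all $n$;*

(ii) *$g_n(x)=g(\lambda_nx)$ for a bounded sequence of positive numbers $\lambda_n$, and every step of (1.2) is stable.*

*If $\Gamma$ has a Lipschitz single-valued localization around $((\bar x,0),\bar\xi)$, then $T$ is strongly regular around $(\bar x,0)$.*

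*Proof.* There are $L\ge1$ and $a,b>0$, with $2La\le b$, such that

$$\gamma(u,y):=\Gamma(u,y)\cap\mathbb B_b(\bar\xi)$$

is single-valued and $L$-Lipschitz on $\mathbb B_a(\bar x)\times\mathbb B_a(0)$. We may take $b$ as small as we wish.

We first reduce (i) to (ii). Suppose that $u,v\in\mathbb B_a(\bar x)$, $y\in\mathbb B_a(0)$ and $y\in g(v-u)+T(v)$. Placing $v$ in front of $\gamma(v,y)$ gives an element of $\Gamma(u,y)\cap\mathbb B_b(\bar\xi)$. Hence $v$ is the first term of $\gamma(u,y)$, and (2.1) holds with $K=L$. Thus (ii) holds with $\lambda_n=1$.

Assume (ii). Let $\lambda=\sup_n\lambda_n$, and let $\mu>0$ be a Lipschitz constant of $g$ near $0$. Denote by $P(u,y)$ the limit of the sequence $(x_n)=\gamma(u,y)$. The function $P$ is $L$-Lipschitz. Since $g_n(x_{n+1}-x_n)\to0$, local closedness of the graph gives $y\in T(P(u,y))$ when $b$ is small. If $u\in T^{-1}(y)\cap\mathbb B_a(\bar x)$, then $\gamma(u,y)$ is the constant sequence $u$, so $P(u,y)=u$. Any $x,x'\in T^{-1}(y)\cap\mathbb B_a(\bar x)$ are therefore joined in $T^{-1}(y)$ by the curve

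$$t\mapsto P((1-t)x+tx',y),\qquad 0\le t\le1,$$

whose length is at most $L\|x-x'\|$.

Put $\sigma_n=\sum_{j<n}1/\lambda_j$ and fix $N$ with $\sigma_N\ge2L\mu$. Let $K\ge1$ be a common constant in (2.1) for the steps $0,\dots,N-1$. We claim that, for small $\rho>0$,

$$T^{-1}(y)\cap\mathbb B_\rho(\bar x)\ \text{ has at most one point whenever }\|y\|\le\rho. \tag{3.1}$$

All points used below are within a fixed multiple of $\rho$ of $\bar x$ or of $0$, independently of $\varepsilon$. We may thus choose $\rho\le a/(5L)$ so small that the Lipschitz estimates for $g$, for $\gamma$ and for the first $N$ steps apply to them.

Suppose that (3.1) fails for some $y$, and let $\varepsilon>0$. Apply Lemma 3.2 to $S=T^{-1}(y)$, and write $v=u'-u\ne0$. There are points $z_0=u,z_1,\dots,z_N=u'$ in $S'$ such that

$$\|z_n-u-(\sigma_n/\sigma_N)v\|\le\varepsilon\|v\|.$$

Define

$$y_n=y+g_n(z_{n+1}-z_n),\qquad \tilde y=y+g(v/\sigma_N).$$

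Then $y_n\in g_n(z_{n+1}-z_n)+T(z_{n+1})$, and

$$\|y_n-\tilde y\|\le\mu\|\lambda_n(z_{n+1}-z_n)-v/\sigma_N\|\le2\lambda\mu\varepsilon\|v\|.$$

Let $(x_n)=\gamma(u,\tilde y)$, with $x_0=u$. By (2.1),

$$\|x_{n+1}-z_{n+1}\|\le K(\|x_n-z_n\|+2\lambda\mu\varepsilon\|v\|)\quad\text{for }n<N,$$

whence $\|x_N-u'\|\le2NK^N\lambda\mu\varepsilon\|v\|$. On the other hand, $\gamma(u,y)$ is constant, so

$$\|x_N-u\|\le L\|\tilde y-y\|\le L\mu\|v\|/\sigma_N\le\|v\|/2.$$

Adding these estimates gives $1\le\frac12+2NK^N\lambda\mu\varepsilon$, which is false for small $\varepsilon$. This proves (3.1).

For $\|y\|\le\rho/L$ we now have $T^{-1}(y)\cap\mathbb B_\rho(\bar x)=\{P(\bar x,y)\}$. This is the required localization. $\square$

The first example below shows that the hypotheses of the theorem do not imply (1.3), even after renorming. The second shows that arbitrary proximal terms cannot be allowed.

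**Example 3.4.** Let $X=Y=\ell_2$, $g_n=I$ and $T=-\operatorname{diag}(2+1/j)_{j\ge1}$. The iterates are

$$x_n=T^{-1}y+Q^n(u-T^{-1}y),\qquad Q=-\operatorname{diag}\big(j/(j+1)\big)_{j\ge1}.$$

They converge, and $\Gamma$ is a bounded linear operator. Since $Q$ has spectral radius $1$, no iterate is a contraction with respect to $u$ in any equivalent norm.

**Example 3.5.** Let $X=\mathbb R\times\ell_2\times\ell_2$, $Y=\ell_2\times\ell_2$ and $T(t,h,h')=(h,h')$. Fix an isomorphism $U:\mathbb R\times\ell_2\to\ell_2$, and put

$$g_n(\tau,k,k')=\begin{cases}(U(\tau,k)-k,\ 0)&\text{for even }n,\\ (0,\ U(\tau,k')-k')&\text{for odd }n.\end{cases}$$

Every $T+g_n$ is an isomorphism, so every step is uniquely solvable and stable. The residual $y-T(x_1)$ has the form $(r,0)$. Therefore $x_2-x_1=(0,r,0)$ and $T(x_2)=y$. Thus $\Gamma$ is a bounded linear operator, but $T$ has a nontrivial kernel.

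**Remark 3.6.** Applied to difference quotients, Lemma 3.1 shows that, if $X$ contains no bounded tree, then for each $\varepsilon>0$ every Lipschitz curve in $X$ is within $\varepsilon|J|$ of an affine function on some subinterval $J$. By [4, Proposition 2.9], this approximation property is equivalent to the absence of bounded $\delta$-separated *generalized* dyadic martingales, in which intervals may be split unequally. Hence a space containing such a martingale contains a bounded tree. This implication is recorded as unknown in [4], just before that proposition. We do not know whether it has been observed since.

## 4 Proximal iterates in spaces with trees

The construction needs two ingredients. The first is a curve along which one cannot take many nearly equal steps. It is obtained by integrating a tree, as in the proof of [4, Proposition 2.9].

**Lemma 4.1.** *Let $X$ contain a bounded tree. There are a Lipschitz curve $c:\mathbb R\to\mathbb R\times X$ of the form $c(t)=(t,\psi(t))$, with $c(0)=0$, and an integer $N\ge2$ with the following property. For all real $t_1,\dots,t_{N+1}$, the vectors $d_n=c(t_{n+1})-c(t_n)$ satisfy*

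$$\max_{1\le n\le N}\|d_n\|\le2N^2\max_{2\le n\le N}\|d_n-d_{n-1}\|. \tag{4.1}$$

*Proof.* Translate the tree so that $v_{[0,1]}=0$. Let $\psi_0:[0,1]\to X$ be the Lipschitz function that vanishes at $0$ and $1$ and has increment $|J|v_J$ over each dyadic interval $J$. Set $\psi(0)=0$ and

$$\psi(t)=2^j\psi_0(2^{-j}|t|-1)\quad\text{for }2^j\le|t|\le2^{j+1},\ j\in\mathbb Z.$$

Then $c$ has a Lipschitz constant $M\ge1$. For every dyadic interval $[a,b]\subset\mathbb R\setminus\{0\}$,

$$\|c(a)-2c(\tfrac{a+b}2)+c(b)\|\ge\delta(b-a), \tag{4.2}$$

where $\delta$ is the separation constant of the tree. Any interval of length $l$ contains such an interval of length at least $l/16$. Fix $N\ge2$ with $N>256M^2/\delta$.

Suppose that (4.1) fails, and let $\beta$ be the maximum on its right-hand side. Since $\|d_n-d_1\|\le N\beta$, we have $\|d_1\|>N^2\beta$. In particular, $\tau=t_2-t_1\ne0$, and

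$$\|c(t_{n+1})-c(t_1)-nd_1\|\le N^2\beta\le\|d_1\|\le M|\tau|\quad\text{for }0\le n\le N.$$

The first coordinate gives $|t_{n+1}-t_1-n\tau|\le M|\tau|$. For $s\in[0,N]$, taking $n=\lfloor s\rfloor$, we obtain

$$\|c(t_1+s\tau)-c(t_1)-sd_1\|\le M(M+1)|\tau|+2M|\tau|\le4M^2|\tau|.$$

The second differences of $c$ are thus at most $16M^2|\tau|$ throughout an interval of length $N|\tau|$. By (4.2), $\delta N/16\le16M^2$, a contradiction. $\square$

The second ingredient is essentially the example of Lin and Sternfeld [10]; we give explicit formulas for completeness. Let $\Sigma\subset\ell_\infty$ consist of the sequences $\theta=(\theta_j)_{j\ge0}$ with $0\le\theta_j\le1$ whose support is contained in a pair of consecutive indices.

**Lemma 4.2.** *There are Lipschitz mappings $R,f:\ell_\infty\to\Sigma$ such that*

$$R(\theta)=\theta\quad\text{and}\quad\|f(\theta)-\theta\|_\infty\ge1/8\quad\text{for all }\theta\in\Sigma.$$

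*Proof.* Put

$$m(x)=\sup_{|i-j|\ge2}(\min\{x_i,x_j\})_+,\qquad R(x)_j=\min\{1,(x_j-m(x))_+\}.$$

Two coordinates whose indices differ by at least $2$ cannot both exceed $m(x)$. Hence $R$ is a $2$-Lipschitz retraction onto $\Sigma$. It does not enlarge supports.

For $s\ge0$, let $\omega(s)_j=\min\{1,(2-2|s-j|)_+\}$. This parametrizes the elements of $\Sigma$ of norm one, and

$$\min\{1,|s-s'|\}\le\|\omega(s)-\omega(s')\|_\infty\le\min\{1,2|s-s'|\}.$$

Write $\theta\in\Sigma$ as $\rho\,\omega(s)$, with $\rho=\|\theta\|_\infty$, and define

$$f_0(\theta)=(1-2\rho)_+\,\omega(0)+\min\{1,2\rho\}\,\omega\big((s+\max\{-3,24\rho-15\})_+\big).$$

If $\theta'=\rho'\omega(s')$, then $|\rho-\rho'|\le\|\theta-\theta'\|_\infty$ and $\rho\min\{1,|s-s'|\}\le2\|\theta-\theta'\|_\infty$. Hence $f_0$ is Lipschitz, and so is $f=R\circ f_0\circ R$. The displacement bound follows from four cases.

- If $\rho\ge3/4$, then $f(\theta)=\omega(s')$ with $s'\ge s+3$. Its support is disjoint from that of $\theta$.
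- If $1/2\le\rho<3/4$, or if $\rho<1/2$ and $s\le3$, then $\|f(\theta)\|_\infty=1$.
- If $\rho\le1/8$, then $\|f_0(\theta)-\omega(0)\|_\infty\le1/4$, so $\|f(\theta)\|_\infty\ge1/2$.
- If $1/8<\rho<1/2$ and $s>3$, then $f(\theta)$ is supported in $\{j<s-2\}$ and $\theta$ in $\{j>s-1\}$. Their distance is at least $\rho$. $\square$

In the next proof, one component of the residual $y-T(x_n)$ stores a point $\theta\in\Sigma$, which selects the form of the next step. That step leaves a residual, in another component, only on coordinates indexed by points near $\theta$. A step taken with a distant value of $\theta$ removes this residual. The two lemmas force such a change of $\theta$ within a bounded number of steps.

**Theorem 4.3.** *Let $E$ contain a bounded tree, and let $X=\ell_p(E)$, where $1\le p\le\infty$ or $p=0$. There are Lipschitz functions $T,g:X\to X$, with $T(0)=0$ and $g$ positively homogeneous, and an integer $N_*$, such that the following hold for (1.2) with $g_n=g$.*

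(i) *For all $x_n,y\in X$ there is exactly one $x_{n+1}$, and it is a Lipschitz function of $(x_n,y)$.*

(ii) *For all $x_0,y\in X$ one has $T(x_{N_*})=y$ and $x_n=x_{N_*}$ for $n\ge N_*$. Consequently, $\Gamma$ is single-valued and Lipschitz on $X\times X$.*

(iii) *Every set $T^{-1}(y)$ is a bi-Lipschitz image of $\mathbb R$. The mapping $T$ is metrically regular everywhere and strongly regular nowhere.*

*Proof.* **Step 1: the spaces and the mapping $T$.** Let $Z=\mathbb R\times X$, let $\pi:Z\to\mathbb R$ be the first coordinate, and put $Z_0=\ker\pi$. Take $c$ and $N$ from Lemma 4.1, and $R$ and $f$ from Lemma 4.2. Let $L_f$ be a Lipschitz constant of $f$. Choose $\eta>0$ such that $1/\eta$ is an integer and

$$(2+3L_f)\eta\le1/8. \tag{4.3}$$

Let $\mathcal I$ be the countably infinite set of points of $\Sigma$ whose coordinates are multiples of $\eta$. Let $H$ be the $\ell_p$-sum of copies of $Z$ indexed by $\mathcal I$, and let $W=\mathbb R\times\ell_p$.

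The space $X$ is isomorphic to $\ell_p(X)$ and contains a complemented copy of $\ell_p$. It is therefore isomorphic to $X\times X$, to $X\times\ell_p$ and to $X\times\mathbb R$. Fix an isomorphism $V$ of $Z$ onto $Z_0$. Both $Z\times H\times W$ and $Z_0\times H\times W$ are isomorphic to $X$, so it suffices to construct $T$ and $g$ from the first of these spaces to the second. Define

$$T(z,h,q)=(z-c(\pi z),\,h,\,q).$$

The mapping $(z,h,q)\mapsto(\pi z,T(z,h,q))$ is a bi-Lipschitz bijection onto $\mathbb R\times Z_0\times H\times W$. Keeping $\pi z$ fixed gives $d(x,T^{-1}(y))\le\|y-T(x)\|$ for all $x$ and $y$. This proves (iii).

**Step 2: an auxiliary system.** Given $\theta\in\Sigma$, at most four of the numbers $(1-\|\theta-i\|_\infty/\eta)_+$, $i\in\mathcal I$, are nonzero, and one of them is at least $1/2$. Divide them by their sum and call the results $\varphi_i(\theta)$. Define operators $A_\theta:Z\to H$ and $B_\theta:H\to Z$ by

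$$A_\theta z=(\varphi_i(\theta)z)_{i\in\mathcal I},\qquad B_\theta h=\frac{\sum_i\varphi_i(\theta)h_i}{\sum_i\varphi_i(\theta)^2}.$$

They are uniformly bounded and Lipschitz in $\theta$ for the operator norm, and $\|B_\theta h\|\le4\sup_i\|h_i\|$. Moreover,

$$B_\theta A_\theta=I,\qquad B_{\theta'}A_\theta=0\ \text{ if }\|\theta-\theta'\|_\infty\ge2\eta. \tag{4.4}$$

For $\Delta=(d,k)\in Z\times H$, put

$$G_\theta\Delta=A_\theta\big(d+(V-I)B_\theta k\big).$$

Given $\theta\in\Sigma$, $t\in\mathbb R$ and $r=(r^0,r^1)\in Z_0\times H$, consider the system

$$d-c(t+\pi d)+c(t)=r^0,\qquad k+G_\theta(d,k)=r^1. \tag{4.5}$$

Applying $B_\theta$ to the second equation gives $d+VB_\theta k=B_\theta r^1$. Since $\pi V=0$, any solution is given by

$$\begin{aligned}\tau&=\pi B_\theta r^1,& d&=r^0+c(t+\tau)-c(t),\\ \zeta&=V^{-1}(B_\theta r^1-d),\qquad& k&=r^1-A_\theta(B_\theta r^1-\zeta).\end{aligned} \tag{4.6}$$

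Conversely, these formulas give $\pi d=\tau$, so that $\zeta$ is well defined. They also give $B_\theta k=\zeta$, and (4.5) follows. Denote this unique solution by $D(\theta,t,r)$. By (4.5) and (4.6), there is a constant $C\ge1$ such that

$$\|G_\theta\|\le C,\qquad\|G_\theta-G_{\theta'}\|\le C\|\theta-\theta'\|_\infty, \tag{4.7}$$

$$C^{-1}\|r\|\le\|D(\theta,t,r)\|\le C\|r\|, \tag{4.8}$$

$$\|D(\theta,t,r)-D(\theta',t',r')\|\le C\big(|t-t'|+\|r-r'\|+\|r'\|\,\|\theta-\theta'\|_\infty\big). \tag{4.9}$$

**Step 3: the proximal term.** Set

$$\alpha=\frac1{2C^2},\qquad\Lambda=8+16N^2(1+\|V-I\|).$$

For $\Delta=(d,k)\ne0$, define

$$b(\Delta)=\sup_{i\in\mathcal I}\Big(\min\Big\{1,\frac{\Lambda\|k_i\|}{\|\Delta\|}\Big\}\,i\Big)\in\ell_\infty,\qquad \Phi(\Delta)=C^2\|\Delta\|\,\big(1,f(b(\Delta))\big)\in W,$$

where the supremum is taken coordinatewise. Put $\Phi(0)=0$. The function $b$ is $\Lambda$-Lipschitz on the unit sphere. On $\Sigma$ the $\ell_p$ and $\ell_\infty$ distances are equivalent, since differences have at most four nonzero coordinates. Thus $\Phi$ is bounded and Lipschitz on the unit sphere. Being positively homogeneous, it is Lipschitz everywhere.

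Let $\chi(\sigma)=\min\{1,(1-\alpha\log\sigma)_+\}$ for $\sigma>0$, and $\chi(0)=1$. For $w=(w_*,\hat w)\in W$, write $|w|=\max\{|w_*|,\|\hat w\|_\infty\}$. For $s\ge0$, define $\Theta(0,s)=0$ and

$$\Theta(w,s)=\chi(s/|w|)\,R(\hat w/|w|)\in\Sigma\quad\text{if }w\ne0.$$

This function is continuous in $s$. We claim that, for some constant $C'$,

$$s'\|\Theta(w,s)-\Theta(w',s')\|_\infty\le\alpha(s-s')+C'\|w-w'\|\quad\text{whenever }0\le s'\le s. \tag{4.10}$$

We may assume $s'>0$. Changing $s$ to $s'$ changes $\Theta(w,\cdot)$ by at most $\alpha\log(s/s')\le\alpha(s-s')/s'$. Next, $w\mapsto\chi(1/|w|)$ is bounded and Lipschitz, and it vanishes for $|w|\le e^{-1/\alpha}$. The factor $R(\hat w/|w|)$ is bounded, and it is Lipschitz on $\{|w|\ge e^{-1/\alpha}\}$. Hence $\Theta(\cdot,1)$ has a Lipschitz constant $C'$. Since $\Theta(w,s')=\Theta(w/s',1)$, estimate (4.10) follows.

For $(\Delta,m)\in(Z\times H)\times W$, define

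$$g(\Delta,m)=\big(0,\ G_\theta\Delta,\ \Phi(\Delta)\big),\quad\text{where }\theta=\Theta\big(m+\Phi(\Delta),\|\Delta\|\big). \tag{4.11}$$

This function is positively homogeneous. If $\|\Delta'\|\le\|\Delta\|$, then (4.7) gives

$$\|G_\theta\Delta-G_{\theta'}\Delta'\|\le C\|\Delta-\Delta'\|+C\|\Delta'\|\,\|\theta-\theta'\|_\infty.$$

Together with (4.10), this shows that $g$ is Lipschitz.

**Step 4: proof of (i).** Let $x=(z,h,q)$ and $t=\pi z$. Write $y-T(x)=(r,w)$, with $r\in Z_0\times H$ and $w\in W$. The subproblem

$$y=g(\Delta,m)+T(x+(\Delta,m))$$

consists of the equation $m+\Phi(\Delta)=w$ and the system (4.5), with $\theta$ as in (4.11). It is therefore equivalent to

$$\Delta=D\big(\Theta(w,\|\Delta\|),t,r\big),\qquad m=w-\Phi(\Delta). \tag{4.12}$$

The continuous function $s\mapsto\|D(\Theta(w,s),t,r)\|$ maps $[0,C\|r\|]$ into itself. A fixed point of it yields a solution of (4.12).

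Let $\Delta$ and $\Delta'$ be solutions for the data $(t,r,w)$ and $(t',r',w')$, with $\|\Delta'\|\le\|\Delta\|$. By (4.8), $\|r'\|\le C\|\Delta'\|$. Hence (4.9) and (4.10) give

$$\|\Delta-\Delta'\|\le C(|t-t'|+\|r-r'\|)+C^2\alpha\|\Delta-\Delta'\|+C^2C'\|w-w'\|.$$

Since $C^2\alpha=1/2$, the solution is unique and Lipschitz in $(t,r,w)$, and hence in $(x,y)$.

**Step 5: proof of (ii).** Consider any proximal sequence $x_n=(z_n,h_n,q_n)$. Write

$$x_{n+1}-x_n=(\Delta_n,m_n),\qquad\Delta_n=(d_n,k_n),\qquad y-T(x_n)=(r_n^0,r_n^1,w_n).$$

Put $t_n=\pi z_n$, $\theta_n=\Theta(w_n,\|\Delta_n\|)$ and $a_n=d_n+(V-I)B_{\theta_n}k_n$. The residual at $x_{n+1}$ equals $g(\Delta_n,m_n)$, that is,

$$r^0_{n+1}=0,\qquad r^1_{n+1}=G_{\theta_n}\Delta_n=A_{\theta_n}a_n,\qquad w_{n+1}=\Phi(\Delta_n). \tag{4.13}$$

If $r_n^1=0$ for some $n\ge1$, then $\Delta_n=0$ by (4.8). By (4.13), $T(x_{n+1})=y$, and by (i) the sequence is constant from then on. It thus suffices, with $N_*=N+3$, to derive a contradiction from the assumption

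$$r^1_n\ne0\quad\text{for }1\le n\le N+2.$$

Under this assumption, $\Delta_n\ne0$ for $0\le n\le N+1$.

First, consecutive points $\theta_n$ are close:

$$\|\theta_n-\theta_{n-1}\|_\infty<2\eta\quad\text{for }1\le n\le N+1. \tag{4.14}$$

Otherwise (4.4) and (4.13) would give $B_{\theta_n}r_n^1=0$. Since $r_n^0=0$, formulas (4.6) would yield $d_n=0$ and $B_{\theta_n}k_n=0$, and so $r^1_{n+1}=0$.

Second, (4.7), (4.8) and (4.13) give $\|\Delta_{n+1}\|\le C^2\|\Delta_n\|=|w_{n+1}|$. The factor $\chi$ in the definition of $\theta_{n+1}$ is therefore equal to $1$, and

$$\theta_{n+1}=f(b(\Delta_n))\quad\text{for }0\le n\le N+1. \tag{4.15}$$

We now find $n$ for which $b(\Delta_n)$ is close to $\theta_n$. For $1\le n\le N$,

$$k_n=r_n^1-r_{n+1}^1=A_{\theta_{n-1}}a_{n-1}-A_{\theta_n}a_n.$$

Hence $k_n$ has at most eight nonzero coordinates $k_{n,i}$, and their sum is $a_{n-1}-a_n$. By (4.14), their indices $i$ all lie within $3\eta$ of $\theta_n$. Let

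$$\nu=\max\{\|k_{n,i}\|:\ 1\le n\le N,\ i\in\mathcal I\}.$$

For $1\le n\le N$ we have

$$\|k_n\|\le8\nu,\qquad\|a_n-a_{n-1}\|\le8\nu,\qquad\|a_n-d_n\|\le4\|V-I\|\nu.$$

Thus $\|d_n-d_{n-1}\|\le8(1+\|V-I\|)\nu$ for $2\le n\le N$. Also, $d_n=c(t_{n+1})-c(t_n)$ for $n\ge1$, because $r_n^0=0$. Lemma 4.1 now gives

$$\|\Delta_n\|=\|d_n\|+\|k_n\|\le\Lambda\nu\quad\text{for }1\le n\le N.$$

Choose $n$ at which the maximum $\nu$ is attained. In the supremum defining $b(\Delta_n)$, all the weights belong to $[0,1]$ and at least one equals $1$. Every $i$ with a nonzero weight is a nonnegative sequence within $3\eta$ of $\theta_n$. It follows, coordinate by coordinate, that $\|b(\Delta_n)-\theta_n\|_\infty\le3\eta$. By (4.15), Lemma 4.2 and (4.3),

$$\|\theta_{n+1}-\theta_n\|_\infty\ge\|f(\theta_n)-\theta_n\|_\infty-3L_f\eta\ge\tfrac18-3L_f\eta\ge2\eta.$$

This contradicts (4.14), so the method terminates within $N_*$ steps. By (i), each of $x_1,\dots,x_{N_*}$ is Lipschitz in $(x_0,y)$, and therefore so is $\Gamma$. $\square$

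Theorems 3.3 and 4.3 together give the characterization.

**Corollary 4.4.** *Let $X$ be isomorphic to $\ell_p(X)$ for some $1\le p\le\infty$, or to $c_0(X)$. The following assertions are equivalent.*

(i) *The space $X$ contains no bounded tree.*

(ii) *Let $Y$ be any Banach space, let $T:X\rightrightarrows Y$ have locally closed graph around $(\bar x,0)\in\operatorname{gph}T$, and let $g_n=g$ be any fixed proximal term. If $\Gamma$ has a Lipschitz single-valued localization around $((\bar x,0),\bar\xi)$, then $T$ is strongly regular around $(\bar x,0)$.*

*In particular, (ii) holds in $\ell_1$ and in $L_p[0,1]$ for $1<p<\infty$. It fails in $c_0$, $C[0,1]$, $L_1[0,1]$ and $L_\infty[0,1]$.*

**Remark 4.5.** Theorem 4.3 extends to every space containing a complemented copy of such an $\ell_p(E)$: on the complement, take $T=I$ and $g=0$. We have not determined whether Corollary 4.4 holds for all Banach spaces. Nor have we determined whether a counterexample exists with a fixed linear proximal term, and in particular for the classical iteration (1.1) with constant $\lambda_n$. By Theorem 3.3, such an example could only occur in a space containing a bounded tree.

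## References

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy and V. M. Veliov, Metric regularity of Newton's iteration, *SIAM J. Control Optim.* 49 (2011), 339–362.

[2] F. J. Aragón Artacho, A. L. Dontchev and M. H. Geoffroy, Convergence of the proximal point method for metrically regular mappings, *ESAIM Proc.* 17 (2007), 1–8.

[3] F. J. Aragón Artacho and M. Gaydu, A Lyusternik–Graves theorem for the proximal point method, *Comput. Optim. Appl.* 52 (2012), 785–803.

[4] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* 9 (1999), 1092–1127; arXiv:math/9711206.

[5] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, American Mathematical Society, Providence, 2000.

[6] J. Bourgain and H. P. Rosenthal, Martingales valued in certain subspaces of $L^1$, *Israel J. Math.* 37 (1980), 54–75.

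[7] A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* 6 (1996), 1087–1105.

[8] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, Dordrecht, 2009.

[9] A. L. Dontchev and R. T. Rockafellar, Newton's method for generalized equations: a sequential implicit function theorem, *Math. Program.* 123 (2010), 139–159.

[10] P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985), 633–639.

[11] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle* 4 (1970), 154–158.

[12] W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, preprint, 2026, arXiv:2611.17164.

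[13] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980), 43–62.

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.
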